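# Double Local-to-Unity: Volatility Drawdowns and Optimal Inference on the Autoregressive Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately the root of a first-order autoregression can be estimated when volatility is latent and arbitrarily persistent. The optimal rate is $J_n^{-1/2}$, where $J_n$ is a random sum driven by declines in volatility. No estimator improves on this rate, even if the volatility path is observed. A single weighted least-squares estimator attains it, uniformly over stationary, unit and explosive roots and over volatility persistence from zero to one inclusive. Over the same range, a $t$-statistic is asymptotically standard normal with an arbitrarily slowly growing loss in rate. In the regime of Sarkar and Wells (2025), ordinary least squares turns out to have asymptotic efficiency zero. The local-to-unity constant of the root is consistently estimable if and only if volatility persistence tends to one. When both persistence parameters are within $O(1/n)$ of unity, the optimal error is exponentially small in $\sqrt n$, with exponent given by the maximum drawdown of an Ornstein–Uhlenbeck process. For that case we derive the power envelope for unit-root and bubble tests and give a test that attains it.

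## 1 Introduction

Asset prices and macroeconomic series tend to be persistent both in level and in volatility. The basic model with both features is

$$
y_t=\rho_ny_{t-1}+\sigma_t\varepsilon_t,\qquad \log\sigma_t^2=\phi_n\log\sigma_{t-1}^2+\alpha\zeta_t, \tag{1.1}
$$

where only $y_t$ is observed. Under constant volatility, ordinary least squares (OLS) converges at rate $\sqrt n$ for stationary roots and at rate $n$ for local-to-unity roots (Chan and Wei, 1987; Phillips, 1987). For $\rho_n=1\mp c/k_n$, the rates are $\sqrt{nk_n}$ and $k_n\rho_n^n$ (Phillips and Magdalinos, 2007).

Sarkar and Wells (2025) let $\phi_n=1-d/\log r_n$ drift to one as well, and show that OLS keeps its moderate-deviation rates and limit laws. Their conditions require $(1-\phi_n)\log n\to\infty$, which excludes $\phi_n=1-d/n$ and integrated log volatility. Two questions remain. How much can be learned about $\rho_n$ in (1.1)? Can one procedure learn it without knowing where $(\rho_n,\phi_n)$ lies?

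The closest work on the first question concerns feasible generalized least squares (GLS). Hansen (1995), Boswijk (2005), Xu and Phillips (2008), and Boswijk and Zu (2018) construct procedures that match those based on the true volatility. In their settings the rescaled volatility path has a limit and can be estimated consistently, and weighting changes constants but not rates. Andrews and Guggenberger (2012) study GLS under stationary conditional heteroskedasticity. Chung and Park (2007) consider regression errors whose variance is a function of an integrated process. Weighting is known to change rates when the variance depends on the observed level, as in branching models (Wei and Winnicki, 1990; Lu and Ispány, 2026). In (1.1), by contrast, volatility is latent, changes by a nonvanishing factor every period, and can range over exponentially different scales.

On the second question, Mikusheva (2007), Magdalinos and Petrova (2025), and Andrews, Li and Zheng (2026) give intervals that are valid uniformly over wide ranges of roots. Ying, Khamaru and Zhang (2023) obtain a normal pivot for homoskedastic nonexplosive autoregressions with logarithmic losses in rate. These results do not cover nearly integrated log volatility.

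### 1.1 Econometric Implications

The mechanism behind our results is simple. A turbulent period moves $y_t$ far from zero, and a persistent root keeps it there. If a calm period follows, the regressor is still large while the noise is small, so a few observations locate the root very precisely. OLS gives these observations no extra weight. Persistent volatility can therefore cancel from the OLS limit while greatly increasing the information in the sample.

This matters for bubble diagnostics, which test for a root slightly above one (Phillips, Wu and Yu, 2011; Harvey, Leybourne and Zu, 2019; Sarkar and Wells, 2026). Under constant volatility, departures of order $o(1/n)$ cannot be detected, and $c$ in $\rho_n=1+c/n$ cannot be estimated consistently (see Phillips, Moon and Xiao, 2001). Both limitations disappear as soon as $\phi_n\to1$, however slowly.

### 1.2 Our Contributions

For $y_0=0$, define

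$$
J_n=\sum_{1\le s<t\le n}\rho_n^{2(t-1-s)}\,\frac{\sigma_s^2}{\sigma_t^2}.
$$

Our main result is that $J_n^{-1/2}$ is the optimal rate, and that least squares weighted by a rolling residual variance attains it in every regime (Theorems 3.5 and 3.6). A fixed window of 40 observations suffices. There is no logarithmic loss, the errors may be skewed, and the volatility shocks need not be Gaussian. Full asymptotic equivalence with infeasible GLS is possible when $\alpha\to0$, and in the Gaussian model only then (Theorem 3.7). Theorem 4.1 gives an interval with normal critical values and asymptotically exact coverage over the whole model.

Theorem 5.1 evaluates the rate for Gaussian volatility shocks and fixed $\alpha>0$. Some cases are shown below, where $D_n$ converges in law to a maximum drawdown.

| $\rho_n$ | $\phi_n$ | Optimal error | Constant volatility |
|---|---|---|---|
| $1-c/k_n$ | $1-d/\log r_n$ | $(nk_n)^{-1/2}r_n^{-\alpha^2/(4d)}$ | $(nk_n)^{-1/2}$ |
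| fixed in $(e^{-\alpha^2/4},1)$ | $1-d/n^b$ | $n^{-\alpha^2/(8\log(1/\rho))+o_p(1)}$ | $n^{-1/2}$ |
| $1-c/n^a$ | $1-d/n^b$ | $\exp\{-n^{\min(a,b/2)+o_p(1)}\}$ | $n^{-(1+a)/2}$ |
| $1+c/n$ | $1-d/n$ | $\exp\{-\alpha\sqrt n\,D_n/2\}$ | $n^{-1}$ |

Section 2 states the assumptions and the proof strategy. Sections 3 and 4 treat estimation and confidence intervals. Section 5 gives explicit rates and the power envelope, and Section 6 concludes. Proofs not given in the text are in the Appendix.

### 1.3 Notations

Put $u_t=\sigma_t\varepsilon_t$, $z_t=\log\sigma_t^2$ and $z=(z_0,\dots,z_n)$. We write $\mathbb P_z$ and $\mathbb E_z$ for probability and expectation given $z$, and set $\mathcal G_t=\sigma(z,\varepsilon_1,\dots,\varepsilon_t)$. The relation $X_n\asymp_pY_n$ means that both ratios are $O_p(1)$, and $X_n\sim_pY_n$ means $X_n/Y_n\xrightarrow{p}1$. The standard normal distribution function is $\Phi$, and $0^0=1$. In the results of Sections 3 and 4, $C$ denotes constants depending only on the bound $K$ below. We often drop the index $n$.

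## 2 The model and key assumptions

We observe $y_0,\dots,y_n$ from $y_t=\rho_ny_{t-1}+\sigma_t\varepsilon_t$. A constant $K\ge3$ is fixed. Every other feature of the model, including the distributions, may vary with $n$.

**Assumptions.**

**A1.** *Mean.* $|\rho_n|\le K$ and $y_0=\xi_n\sigma_0$, where $\xi_n$ is nonrandom and $\xi_n^2=o(n)$.

**A2.** *Innovations.* The $\varepsilon_t$ are i.i.d. and independent of $z$. They have mean zero, variance one, $\mathbb E\varepsilon_t^4\le K$, and a density $f\le K$.

**A3.** *Volatility.* For some $\alpha=\alpha_n\in[0,K]$, one of the following holds.

- (i) $z_0=0$ and $z_t=\phi_nz_{t-1}+\alpha\zeta_t$, with $\phi_n\in[0,1]$. The $\zeta_t$ are independent and centered, and $\mathbb Ee^{\zeta_t^2/K}\le K$.
- (ii) $z$ is Gaussian, with $|\mathbb E(z_t-z_{t-1})|\le\alpha^2$ and $|\operatorname{Cov}(z_s,z_t-z_{t-1})|\le\alpha^2$ for all $s,t$.

**A4.** *Window.* The integer $m=m_n$ satisfies $m\ge40$, $m=o(n)$ and $m\alpha^2\le40K^2$.

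The choice $m=40$ is always allowed, and no condition links $\rho_n$ to $\phi_n$. Assumption A3(ii) includes stationary long-memory log volatility, fractional Brownian motion with Hurst index at most $1/2$, and deterministic paths with bounded increments. The bounded density is an addition to the assumptions of Sarkar and Wells (2025).

The results of Sections 3 and 4 hold along every sequence of such models. They therefore hold uniformly, once a common bound on $\xi_n^2$ of the required order is fixed.

Define

$$
v_t=\frac{\mathbb E_zy_{t-1}^2}{\sigma_t^2}=\xi^2\rho^{2(t-1)}e^{z_0-z_t}+\sum_{s=1}^{t-1}\rho^{2(t-1-s)}e^{z_s-z_t},\qquad J_t=\sum_{s=1}^tv_s .
$$

For Gaussian $\varepsilon_t$, $J_n=J_n(\rho)$ is the Fisher information of an observer who sees $z$. We have

$$
v_t=e^{z_{t-1}-z_t}(1+\rho^2v_{t-1}),\qquad t\ge2. \tag{2.1}
$$

For $t>m$, let $\hat\sigma_t^2$ be the residual variance of an autoregression fitted to the preceding $m$ observations. Our estimator is $\tilde\rho_n$, where

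$$
\hat\sigma_t^2=\frac1m\min_{r\in\mathbb R}\sum_{i=t-m}^{t-1}(y_i-ry_{i-1})^2,\qquad
\hat J_n=\sum_{t>m}\frac{y_{t-1}^2}{\hat\sigma_t^2},\qquad
\tilde\rho_n=\frac1{\hat J_n}\sum_{t>m}\frac{y_{t-1}y_t}{\hat\sigma_t^2}.
$$

The root is refitted in each window because, in a calm period, the error of a full-sample fit multiplied by $y_{i-1}$ can swamp $u_i$.

The usual proof for feasible GLS combines consistency of $\hat\sigma_t$ with a limit theorem for the design. Here $\hat\sigma_t$ need not be consistent, $J_n$ may have no deterministic order, and a few dates may carry nearly all of it. Those dates are selected by the extremes of the entire volatility path, and we must show that $\hat\sigma_t$ has the right order there. The key observation is that tilting the law of a volatility increment moves the whole path by a bounded amount in the supremum norm. It therefore changes each information share $v_t/J_n$ by only a bounded factor.

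## 3 Optimal estimation in all persistence regimes

Write

$$
\pi_t=\frac{v_t}{J_n},\qquad X_t=\frac{y_{t-1}}{\sigma_t\sqrt{v_t}},\qquad w_t=\frac{\sigma_t^2}{\hat\sigma_t^2},\qquad R_t=\frac1m\sum_{j=1}^m\cosh\{24(z_{t-j}-z_t)\}.
$$

The last two are defined for $t>m$. Set $w_t=0$ for $t\le m$, and $X_1=1$ if $v_1=0$. Both $X_t$ and $w_t$ are $\mathcal G_{t-1}$-measurable, and $R_t\ge1$.

Call a bounded function $F\ge0$ on $\mathbb R^{n+1}$ *regular* if $F(z+h)\le e^{12\|h\|_\infty}F(z)$ for all $z,h$. Since $v_t(z+h)\le e^{2\|h\|_\infty}v_t(z)$, each $\pi_t$ is regular. The following four lemmas hold under A1–A4.

**Lemma 3.1.** *If $F=F(z)$ is regular and $|\theta|\le24$, then*

$$
\mathbb E[Fe^{\theta(z_s-z_t)}]\le e^{C\alpha^2|t-s|}\,\mathbb EF .
$$

*Under A3(i), also $\mathbb E[F|\zeta_t|]\le C\,\mathbb EF$.*

In particular, for regular $F$,

$$
\mathbb E[F(R_t-1)]\le Cm\alpha^2\,\mathbb EF,\qquad \mathbb E[FR_t]\le C\,\mathbb EF. \tag{3.1}
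$$

Taking $F=\pi_t$ and summing gives $\mathbb E\sum_{t>m}\pi_tR_t\le C$. Thus volatility moves moderately near the informative dates, even when its level there is extreme.

**Lemma 3.2.** *$\mathbb E_zX_t^4\le C$ and $\mathbb E_z|X_t|^{-1/2}\le C$.*

**Lemma 3.3.** *For $t>m$, $\mathbb E_z[w_t^6+w_t^{-1}]\le CR_t$. For every $\delta>0$ there are constants $m_\delta,C_\delta$ such that, if $m\ge m_\delta$,*

$$
\mathbb E_z[(w_t-1)^2X_t^2]\le\delta+C_\delta(R_t-1).
$$

**Lemma 3.4.** *$J_m/J_n=O_p\{(m+\xi^2)/n\}$ and $1/J_n=O_p(1/n)$.*

We now derive the main result. Write $\sqrt{J_n}(\tilde\rho_n-\rho_n)=N_n/S_n$, where

$$
N_n=\sum_t\sqrt{\pi_t}\,w_tX_t\varepsilon_t,\qquad S_n=\frac{\hat J_n}{J_n}=\sum_t\pi_tw_tX_t^2 .
$$

The summands of $N_n$ are martingale differences for $(\mathcal G_t)$. Cauchy–Schwarz, Lemmas 3.2 and 3.3, and (3.1) give

$$
\mathbb EN_n^2+\mathbb ES_n\le C\,\mathbb E\sum_{t>m}\pi_tR_t\le C .
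$$

To bound $S_n$ from below, let $p=\sum_{t>m}\pi_t$, so that $p\xrightarrow{p}1$ by Lemma 3.4. Jensen's inequality gives

$$
(S_n/p)^{-1/8}\le p^{-1}\sum_{t>m}\pi_t(w_tX_t^2)^{-1/8}. \tag{3.2}
$$

Moreover, $\mathbb E_z(w_tX_t^2)^{-1/8}\le(\mathbb E_zw_t^{-1/4}\,\mathbb E_z|X_t|^{-1/2})^{1/2}\le CR_t$. The sum in (3.2) therefore has expectation at most $C$, and $1/S_n=O_p(1)$. This proves the following theorem.

**Theorem 3.5 (attainability).** *Under A1–A4,*

$$
\tilde\rho_n-\rho_n=O_p(J_n^{-1/2}),\qquad \hat J_n\asymp_pJ_n .
$$

*For each $\beta\in(0,1)$ there is a constant $C_\beta$, depending only on $\beta$ and $K$, such that $\tilde\rho_n\pm C_\beta\hat J_n^{-1/2}$ has asymptotic coverage at least $1-\beta$.*

The matching lower bound holds for every sample size and every volatility path.

**Theorem 3.6 (lower bound).** *Assume A2, with $f$ absolutely continuous and $\mathcal I_f=\int f'^2/f<\infty$. Fix $n\ge2$, $y_0$ and $z$. Let $T$ be any estimator, possibly using $z$ and $f$. For every compact interval $B$ of length $|B|>0$ and every $0<\delta\le1/2$,*

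$$
\frac1{|B|}\int_B\mathbb P_{\rho,z}\big(|T-\rho|\le\delta J_n(\rho)^{-1/2}\big)\,d\rho\le6\delta\Big(1+\sqrt{\mathcal I_f}+\frac{\sup_{\rho\in B}J_n(\rho)^{-1/2}}{|B|}\Big).
$$

*If $h=|r-\rho|J_n(\rho)^{1/2}\le1/2$, the total variation distance between $\mathbb P_{r,z}$ and $\mathbb P_{\rho,z}$ is at most $h\sqrt{\mathcal I_f}$.*

The last ratio in the display is at most one even for the short interval $B=[\rho_0\pm J_n(\rho_0)^{-1/2}]$. An error of smaller order than $J_n^{-1/2}$ is thus possible only on a vanishing fraction of the roots in such a neighborhood. Applying the theorem to midpoints shows that the interval of Theorem 3.5 also has optimal order of length.

Not observing volatility therefore costs at most a constant factor. The next result says when infeasible GLS, $\rho_n^{\rm GLS}=\sum_t\sigma_t^{-2}y_{t-1}y_t/\sum_t\sigma_t^{-2}y_{t-1}^2$, can be reproduced to first order.

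**Theorem 3.7 (equivalence with GLS).** *Assume A1–A4.*

*(a) If $m\to\infty$ and $m\alpha_n^2\to0$, then $\sqrt{J_n}(\tilde\rho_n-\rho_n^{\rm GLS})\xrightarrow{p}0$.*

*(b) Under A3(i) with standard normal $\varepsilon_t$ and $\zeta_t$, if $\alpha_n\not\to0$, then no statistics $T_n(y_0,\dots,y_n)$ satisfy $\sqrt{J_n}(T_n-\rho_n^{\rm GLS})\xrightarrow{p}0$.*

For nearly integrated log volatility, the scaling used in the adaptive literature corresponds to $\alpha_n\asymp n^{-1/2}$. Part (a) covers every sequence $\alpha_n\to0$.

## 4 Gaussian inference in all persistence regimes

The constant $C_\beta$ is conservative and depends on $K$. The usual $t$-statistic does not solve this problem, because the score may be dominated by a few skewed innovations or have a Dickey–Fuller limit.

We combine three known devices: a bounded instrument (So and Shin, 1999), stopping at a prescribed quadratic variation (Lai and Siegmund, 1983), and Le Cam's discretization of a preliminary estimate. What is needed here is a way to place the instrument at the unknown random scale $J_n$ without destroying the martingale property. Theorem 3.5 supplies it.

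Choose $\lambda_n\to\infty$ and set $L=(\log\lambda_n)^{1/2}$. Draw one uniform variable $U$ on $(0,1)$, independently of everything else. Let $\hat H$ be the largest point of the grid $\{\lambda_n^{j+U}:j\in\mathbb Z\}$ not exceeding $\hat J_n/\lambda_n$. For $t>m$, put

$$
x_t=\frac{y_{t-1}}{\hat\sigma_t},\qquad g_t=\frac{x_t}{(x_t^2+\hat H)^{1/2}},\qquad \hat V_t=\sum_{s=m+1}^tg_s^2\,\frac{(y_s-\tilde\rho_ny_{s-1})^2}{\hat\sigma_s^2}.
$$

Let $\hat\tau$ be the first $t$ with $\hat V_t\ge L$, or $n$ if there is none. Define

$$
\check\rho_n=\frac{\sum_{m<t\le\hat\tau}g_ty_t/\hat\sigma_t}{\sum_{m<t\le\hat\tau}g_tx_t},\qquad \check s_n=\frac{\sqrt L}{\sum_{m<t\le\hat\tau}g_tx_t}.
$$

**Theorem 4.1.** *Assume A1–A4, $\lambda_n\to\infty$ and $\lambda_n^2(m+\xi_n^2)=o(n)$. Then, for every $x\in\mathbb R$,*

$$
\mathbb P_z\Big(\frac{\check\rho_n-\rho_n}{\check s_n}\le x\Big)\xrightarrow{p}\Phi(x),\qquad\text{and}\qquad \check s_n=O_p(\lambda_nJ_n^{-1/2}).
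$$

*Consequently, the coverage of the interval*

$$
\check\rho_n\pm\Phi^{-1}(1-\beta/2)\,\check s_n \tag{4.1}
$$

*tends to $1-\beta$, both unconditionally and given the volatility path.*

The interval requires no prior classification of the root as stationary or explosive. With $m=40$, it uses no information about $\phi_n$, $\alpha$, $f$ or $K$. The factor $\lambda_n$ may diverge as slowly as desired. The construction is asymptotic, and its normal approximation relies on $L$ being large.

## 5 Explicit rates and bubble diagnostics

In this section A1, A2, A3(i) and A4 hold, with $y_0=0$, standard normal $\zeta_t$, and fixed $\alpha>0$. Let

$$
J_n^0=\sum_{1\le s<t\le n}\rho_n^{2(t-1-s)},\qquad \ell_n=\exp\Big\{\frac{\alpha^2}{2(1-\phi_n^2)}\Big\}.
$$

These are the information under constant volatility and the volatility scale of Sarkar and Wells (2025).

**Theorem 5.1.**

*(a) Let $\rho_n=1\pm c/k_n$ and $\phi_n=1-d/\log r_n$, where $c,d>0$, $r_n\to\infty$, $k_n=o(n)$, and $r_n^q=o(k_n)$ for every $q$. Then $J_n\sim_p\ell_n^2J_n^0$.*

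*(b) Let $0<|\rho|<1$ be fixed and $\phi_n=1-d/n^b$, with $d\ge0$ and $0<b\le1$. Then*

$$
\frac{\log J_n}{\log n}\xrightarrow{p}\max\Big\{1,\frac{\alpha^2}{4\log(1/|\rho|)}\Big\}.
$$

*(c) Let $\rho_n=1-c/n^a$ and $\phi_n=1-d/n^b$, with $c,d>0$ and $a,b\in(0,1]$. Put $\kappa=1-2b+\min(1,a+b/2)$. Then*

$$
\log J_n\sim_p\begin{cases}\dfrac{\alpha^2(1-2a)}{4c}\,n^a\log n,&2a<b,\\[2mm] \alpha\,(2\kappa\,n^b\log n/d)^{1/2},&2a\ge b,\ b<1.\end{cases}
$$

*For $\rho_n=1+c/n^a$, we have $\log J_n\sim_p2cn^{1-a}$ if $a+b/2<1$. If $a+b/2\ge1$ and $b<1$, the second formula above holds.*

*(d) Let $n(1-\phi_n)\to d\in[0,\infty)$ and $\sqrt n(\rho_n-1)\to c\in\mathbb R$. Put $Z_t=\int_0^te^{-d(t-s)}\,dW_s$, where $W$ is a standard Brownian motion. Then*

$$
n^{-1/2}\log J_n\Rightarrow\max_{0\le s\le t\le1}\{\alpha(Z_s-Z_t)+2c(t-s)\}.
$$

Parts (c) and (d) together cover all exponents $(a,b)\in(0,1]^2$, on both sides of unity.

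Under their assumptions, Sarkar and Wells (2025) show that the OLS error multiplied by $\sqrt{J_n^0}$ has a standard normal or standard Cauchy limit. By part (a), the error of $\tilde\rho_n$ is smaller by a factor of order $\ell_n\asymp r_n^{\alpha^2/(4d)}\to\infty$. The scale that cancels from their limit laws is exactly the factor that OLS loses.

For the last two results, assume also that $f$ is as in Theorem 3.6.

**Corollary 5.2.** *Let $\rho_n=1+c/n$. An estimator of $c$ that is consistent for every $c\in\mathbb R$ exists if and only if $\phi_n\to1$. In that case $n(\tilde\rho_n-1)$ is one.*

When both persistence parameters are within $O(1/n)$ of unity, the limit in part (d) is $\alpha D$, where

$$
D=\max_{0\le s\le t\le1}(Z_s-Z_t)
$$

is the maximum drawdown of $Z$. For $d=0$, Lévy's theorem shows that $D$ has the law of $\max_{[0,1]}|W|$.

**Theorem 5.3 (power envelope).** *Let $n(1-\phi_n)\to d\in[0,\infty)$. Consider testing $\rho=1$ against $\rho_n=1\pm e^{-x\sqrt n}$, where $x>0$ and $\mathbb P(\alpha D=2x)=0$. Any tests whose null rejection probability given $z$ is at most $\beta+o_p(1)$ have asymptotic power at most*

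$$
\beta+(1-\beta)\,\mathbb P(\alpha D>2x),
$$

*even if they use $z$. The test that rejects when $1$ lies outside (4.1) satisfies this level condition. It attains the bound for both signs and all such $x$ simultaneously.*

Conditioning on $z$ is natural because its law does not involve $\rho$. Without the conditional requirement, the same proof bounds power by size plus $\mathbb P(\alpha D>2x)$.

## 6 Conclusion

The precision with which an autoregressive root can be estimated is governed by the declines in volatility, discounted by the root. One rolling-window estimator attains this precision whatever the persistence of the mean and of the volatility. Normal inference is available at almost the same rate.

The results take the model literally. Rounding, measurement error or a floor on volatility would limit the information in very calm periods, so the exponential rates should not be read as finite-sample predictions for market data. We have not treated intercepts, further lags or leverage. The best constant in the rate when $\alpha$ is fixed also remains open.

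## A Appendix

### A.1 Proofs of Lemmas 3.1–3.4

**Proof of Lemma 3.1.** Under A3(ii), put $G=\theta(z_s-z_t)$ and $h_j=\operatorname{Cov}(z_j,G)$. The Cameron–Martin formula gives

$$
\mathbb E[F(z)e^G]=\mathbb Ee^G\;\mathbb EF(z+h).
$$

Both $|\mathbb EG|$ and $\|h\|_\infty$ are at most $|\theta|\alpha^2|t-s|$, and $\operatorname{Var}G\le2\theta^2\alpha^2|t-s|$. Regularity now gives the claim.

Under A3(i), write $z_s-z_t=\alpha\sum_jc_j\zeta_j$. Then $|c_j|\le1$. Taking $s<t$ without loss of generality,

$$
\sum_j|c_j|=\sum_{j=s+1}^t\phi^{t-j}+(1-\phi^{t-s})\sum_{j=1}^s\phi^{s-j}\le2|t-s| .
$$

Fix all shocks except $\zeta_j$, and let $B(x)$ be the value of $F$ at $\zeta_j=x$. Changing $\zeta_j$ by $x$ moves $z$ by at most $\alpha|x|$ in the supremum norm. Hence

$$
e^{-12\alpha|x|}B(0)\le B(x)\le e^{12\alpha|x|}B(0).
$$

It follows that $B(0)\le C\,\mathbb EB(\zeta_j)$ and $\mathbb E[B(\zeta_j)|\zeta_j|]\le CB(0)$, which proves the second assertion. For $|\mu|\le24$, since $\mathbb E\zeta_j=0$,

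$$
\begin{aligned}
\mathbb E[B(\zeta_j)(e^{\mu\alpha\zeta_j}-1)]
&\le B(0)\,\mathbb E\big[e^{\mu\alpha\zeta_j}-1+(e^{12\alpha|\zeta_j|}-1)(e^{|\mu\alpha\zeta_j|}-1)\big]\\
&\le C\alpha^2|\mu|\,\mathbb EB(\zeta_j).
\end{aligned}
$$

We may therefore remove the factors $e^{\theta\alpha c_j\zeta_j}$ from the expectation one at a time. Each removal costs a factor of at most $1+C\alpha^2|c_j|$. The product of these factors is at most $e^{C\alpha^2|t-s|}$. ∎

**Proof of Lemma 3.2.** Given $z$, we have $X_t=c_0+\sum_{j\ge1}c_j\varepsilon_j$, with $c_0^2+s^2=1$ for $s^2=\sum_{j\ge1}c_j^2$. The fourth-moment bound follows by expansion.

We use Theorem 1.2 of Rudelson and Vershynin (2015), which rests on results of Rogozin and Ball. If independent variables have densities bounded by $K$, any linear combination with a unit coefficient vector has density bounded by $\sqrt2K$.

Let $0<x\le1/8$. If $s\ge x^{1/3}$, this gives $\mathbb P_z(|X_t|\le x)\le2\sqrt2Kx^{2/3}$. Otherwise $s<1/2$ and $|c_0|-x\ge1/2$, so Chebyshev's inequality bounds the probability by $4s^2\le4x^{2/3}$. Integrating these bounds gives $\mathbb E_z|X_t|^{-1/2}\le C$. ∎

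**Proof of Lemma 3.3.** Taking $r=\rho$ in the definition of $\hat\sigma_t^2$ gives

$$
\mathbb E_zw_t^{-1}\le m^{-1}\sum_{j=1}^me^{z_{t-j}-z_t}\le2R_t .
$$

For the sixth moment, let $Q_i$ be the minimal residual sum of squares from equations $i-1$ and $i$ alone:

$$
Q_i=\frac{(y_i-y_{i-1}^2/y_{i-2})^2}{1+(y_{i-1}/y_{i-2})^2}.
$$

Put $q=12/13$. The density bound implies $\sup_c\mathbb E|c+\varepsilon_1|^{-q}\le C$. Also $|y_{i-1}/y_{i-2}|\le K+|u_{i-1}|/|y_{i-2}|$. Integrating successively over $\varepsilon_i$, $\varepsilon_{i-1}$ and $\varepsilon_{i-2}$ gives

$$
\mathbb E[(\sigma_t^2/Q_i)^{q/2}\mid\mathcal G_{i-3}]\le C\Big(\frac{\sigma_t}{\sigma_i}\Big)^q\Big\{1+\Big(\frac{\sigma_{i-1}}{\sigma_{i-2}}\Big)^q\Big\}\le C\exp\Big\{\frac q2\sum_{j=i-2}^i|z_j-z_t|\Big\}.
$$

Use the $B=\lfloor m/3\rfloor$ indices $i=t-1,t-4,\dots,t-3B+2$. The corresponding triples are disjoint and lie in the window. Thus $m\hat\sigma_t^2\ge\sum_iQ_i$. Since $m/B\le4$, the arithmetic–geometric mean inequality gives

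$$
w_t\le4\prod_i(\sigma_t^2/Q_i)^{1/B}.
$$

Because $B\ge13$, we have $6/B\le q/2$. Iterated conditioning and Jensen's inequality yield

$$
\mathbb E_zw_t^6\le C\exp\Big\{\frac6B\sum_{j=1}^m|z_{t-j}-z_t|\Big\}\le\frac Cm\sum_{j=1}^me^{24|z_{t-j}-z_t|}\le CR_t .
$$

For the last assertion, consider any sequence of models, dates and paths along which $m\to\infty$ and $R_t\to1$. With sums over $t-m\le i<t$,

$$
w_t^{-1}=\frac1m\sum_ie^{z_i-z_t}\varepsilon_i^2-\frac{(\sum_iy_{i-1}u_i)^2}{m\sigma_t^2\sum_iy_{i-1}^2}.
$$

Under $\mathbb P_z$, the first term has mean tending to one, because $(e^x-1)^2\le C(\cosh24x-1)$. Its variance is at most $CR_t/m$.

For the second term, put $Y=\sum_i\mathbb E_zy_{i-1}^2$. Jensen's inequality and Lemma 3.2 give $\mathbb E_z(Y/\sum_iy_{i-1}^2)^{1/4}\le C$. In addition,

$$
\mathbb E_z\Big(\sum_iy_{i-1}u_i\Big)^2\le Y\max_i\sigma_i^2\le Y\sigma_t^2(2mR_t)^{1/2}.
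$$

The second term is therefore $O_p(m^{-1/2})$, and $w_t\to1$ in $\mathbb P_z$-probability. The sixth-moment bound gives $\mathbb E_z(w_t-1)^4\to0$, and hence $\mathbb E_z[(w_t-1)^2X_t^2]\to0$.

Thus, for each $\delta$, there is $\delta'>0$ such that this expectation is at most $\delta$ whenever $m\ge1/\delta'$ and $R_t\le1+\delta'$. When $R_t>1+\delta'$, it is at most $CR_t\le C(1+1/\delta')(R_t-1)$. ∎

**Proof of Lemma 3.4.** Let $G=\sum_{j=0}^{m-1}\rho^{2j}\ge1$. Lemma 3.1 with $F=1$ gives $\mathbb EJ_m\le C(m+\xi^2)G$. On the other hand,

$$
J_n\ge\sum_{t>m}\sum_{j=0}^{m-1}\rho^{2j}e^{z_{t-1-j}-z_t}.
$$

The weights in this sum total $(n-m)G$. Jensen's inequality and Lemma 3.1 give $\mathbb E[(n-m)G/J_n]\le C$. Both claims follow. ∎

### A.2 Proof of Theorem 3.6

Put $s(\rho)=J_n(\rho)^{-1/2}$. We first show that $s$ is 1-Lipschitz. Generate the series under roots $r$ and $\rho$ from the same innovations, and let $\mathbf x(r)$ be the vector $(y_{t-1}/\sigma_t)_{t\le n}$ under $r$. Subtracting the recursions gives

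$$
\mathbf x(r)-\mathbf x(\rho)=(r-\rho)\mathsf M\,\mathbf x(r),\qquad \mathsf M_{tj}=\rho^{t-1-j}\frac{\sigma_j}{\sigma_t}\mathbf 1\{j<t\}.
$$

The squared Frobenius norm of $\mathsf M$ is at most $J_n(\rho)$, and $\mathbb E_z\|\mathbf x(r)\|^2=J_n(r)$. The triangle inequality in $L^2$ gives

$$
|J_n(r)^{1/2}-J_n(\rho)^{1/2}|\le|r-\rho|\,J_n(\rho)^{1/2}J_n(r)^{1/2},
$$

that is, $|s(r)-s(\rho)|\le|r-\rho|$.

The density $p_\rho(y)=\prod_t\sigma_t^{-1}f\{(y_t-\rho y_{t-1})/\sigma_t\}$ is locally absolutely continuous in $\rho$. Its score is a sum of martingale differences with variance $\mathcal I_fJ_n(\rho)$. Hence

$$
\int|\partial_\rho p_\rho(y)|\,dy\le\sqrt{\mathcal I_f}/s(\rho). \tag{A.1}
$$

If $h\le1/2$, then $s\ge s(\rho)/2$ between $\rho$ and $r$. Integrating (A.1) proves the total variation bound.

For the first assertion we average over $\rho$, in the spirit of the van Trees inequality. Fix $y$ and let $E=\{\rho\in B:|T(y)-\rho|\le\delta s(\rho)\}$. On $E$, the ratio $s(T)/s(\rho)$ lies in $[1-\delta,1+\delta]$. Therefore

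$$
\int_E\frac{d\rho}{s(\rho)}\le2\delta\,\frac{1+\delta}{1-\delta}\le6\delta .
$$

With $Q(\rho)=s(\rho)p_\rho(y)$, it follows that

$$
\int_Ep_\rho(y)\,d\rho\le6\delta\sup_BQ\le6\delta\Big(\frac1{|B|}\int_BQ+\int_B|Q'|\Big).
$$

Integrate over $y$. By $|s'|\le1$ and (A.1), the right side integrates to at most $6\delta\{\sup_Bs+|B|(1+\sqrt{\mathcal I_f})\}$. Dividing by $|B|$ completes the proof. ∎

### A.3 Proof of Theorem 3.7

(a) We have $\sqrt{J_n}(\rho_n^{\rm GLS}-\rho_n)=N_n^*/S_n^*$, where $N_n^*$ and $S_n^*$ are $N_n$ and $S_n$ with every $w_t$ replaced by one. By Lemma 3.3 and (3.1), for large $n$,

$$
\mathbb E(N_n-N_n^*)^2=\mathbb E\sum_t\pi_t(w_t-1)^2X_t^2\le\mathbb E[J_m/J_n]+\delta+CC_\delta m\alpha^2 .
$$

The first term tends to zero by Lemma 3.4 and bounded convergence. Since $\delta$ is arbitrary, the left side tends to zero. By Cauchy–Schwarz, it also bounds $(\mathbb E|S_n-S_n^*|)^2$. As $N_n$ and $1/S_n$ are $O_p(1)$, the claim follows.

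(b) Pass to a subsequence on which $\alpha_n$ is bounded below, take $m=40$, and suppose that such $T_n$ exist. Put $\bar u_t=y_t-T_ny_{t-1}$ and $c_t=y_{t-1}\bar u_t/\hat J_n^{1/2}$. These are functions of $y$. Since $\mathbb ES_n^*=1$ and $\hat J_n\asymp_pJ_n$,

$$
\sum_tc_te^{-z_t}=\hat J_n^{-1/2}J_nS_n^*(\rho_n^{\rm GLS}-T_n)\xrightarrow{p}0 .
$$

For each $t\ge1$, independently draw $z_t'$ from the conditional law of $z_t$ given $y$ and $(z_j)_{j\ne t}$. Let $\mathcal E$ be the even dates or the odd dates. Given $y$ and the remaining coordinates, the $z_t$ with $t\in\mathcal E$ are independent. Replacing all of them by $z_t'$ therefore preserves the law of $(y,z)$. Hence

$$
\sum_{t\in\mathcal E}c_t(e^{-z_t}-e^{-z_t'})\xrightarrow{p}0 .
$$

The summands are conditionally independent and symmetric. Given also their absolute values, the Paley–Zygmund inequality shows that the squared sum is at least half the sum of squares with probability at least $1/12$. Thus the sum of squares tends to zero in probability. Adding the two parities gives

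$$
\sum_t\pi_tY_t\xrightarrow{p}0,\qquad Y_t=X_t^2(\bar u_t/\sigma_t)^2(1-e^{z_t-z_t'})^2. \tag{A.2}
$$

Draw a date $\nu$ with $\mathbb P(\nu=t\mid y,z,z')=\pi_t$. Lemma 3.4 and (2.1) give $\mathbb P(\nu\ge42)\to1$, and we work on this event. Fix $1\le j\le40$ and put $s=\nu-j$. By (A.2) and the conditional Markov inequality, $(v_s/v_\nu)Y_s\xrightarrow{p}0$.

The following quantities are $O_p(1)$:

- $z_{\nu-i}-z_\nu$ for $1\le i\le41$, and $\zeta_s,\zeta_{s+1}$, by Lemma 3.1 with $F=\pi_t$;
- $\varepsilon_s$ and $1/X_s$, by Lemma 3.2 and the independence of $\nu$ and $\varepsilon$ given $z$;
- $v_\nu/v_s$, by iterating (2.1) and using $v_s\ge e^{z_{s-1}-z_s}$.

Up to an additive constant, the conditional log density of $z_s'-z_s$ at $x$ is

$$
-\tfrac12\{(\zeta_s+x/\alpha)^2+(\zeta_{s+1}-\phi x/\alpha)^2+x+\varepsilon_s^2e^{-x}\}.
$$

Its oscillation over $[-1,1]$ is $O_p(1)$, so the density is uniformly $O_p(1)$ there. Consequently $1/|1-e^{z_s-z_s'}|=O_p(1)$.

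It follows that $\bar u_{\nu-j}/\sigma_\nu\xrightarrow{p}0$ for every $j\le40$. Taking $r=T_n$ in the definition of $\hat\sigma_\nu^2$ gives $w_\nu\xrightarrow{p}\infty$. But $\mathbb Ew_\nu^6\le C\,\mathbb E\sum_{t>m}\pi_tR_t\le C$, a contradiction. ∎

### A.4 Proof of Theorem 4.1

*Step 1: replacing the estimated scale.* Define $H$ as $\hat H$, with $J_n$ in place of $\hat J_n$. The two differ only if a grid point separates $J_n$ and $\hat J_n$. Given $(y,z)$, this has probability at most $|\log(\hat J_n/J_n)|/\log\lambda_n=o_p(1)$. We may therefore use $H$ throughout.

We have $H=J_n\lambda_n^{-1-U'}$, where $U'$ is uniform and independent of $(z,\varepsilon)$. Adjoin $U'$ to $\mathcal G_0$. All moment bounds below are applied given $U'$ and are uniform in it, so $H$ is treated as a constant multiple of $J_n$. Sums start at $m+1$. Put

$$
\omega_t=\frac{v_t}{v_t+H},\quad \Omega_t=\sum_{s\le t}\omega_s,\quad e_t=\sqrt{w_t}\,\varepsilon_t,\quad \chi_t=g_te_t,\quad V_t=\sum_{s\le t}\chi_s^2 .
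$$

The $\chi_t$ are martingale differences, and

$$
(\check\rho_n-\rho_n)/\check s_n=L^{-1/2}\sum_{t\le\hat\tau}\chi_t .
$$

Since $x_t^2=v_tw_tX_t^2$,

$$
\omega_t\min(1,w_tX_t^2)\le g_t^2\le\omega_t\max(1,w_tX_t^2). \tag{A.3}
$$

*Step 2: the instrument has enough total weight.* By Lemma 3.4, $H\ge\max(1,J_m)$ with probability tending to one. On this event, (2.1) gives

$$
\log\frac{\lambda_n}2\le\log\frac{J_n+H}{J_m+H}\le\sum_t\frac{v_t}{v_{t-1}+H}\le\sum_t\omega_t(1+K^2e^{z_{t-1}-z_t}).
$$

The functions $\omega_t/\Omega_n$ are regular and sum to one. By Lemma 3.1, the right side is $O_p(\Omega_n)$. Thus $L^2=O_p(\Omega_n)$.

Put $L'=L^{3/2}$. Let $t^*$ be the first $t$ with $\Omega_t\ge L'$, or $n$ if there is none. This date is $\mathcal G_0$-measurable, and $\mathbb P(\Omega_{t^*}\ge L')\to1$.

*Step 3: moment bounds up to $t^*$.* The functions $F_t=\omega_t(1+\Omega_t/L')^{-2}$ are regular, and

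$$
\sum_tF_t\le\int_0^\infty(1+x/L')^{-2}dx=L' .
$$

For $t\le t^*$ and large $n$, we have $\Omega_t\le2L'$, so $\omega_t\le9F_t$. By (3.1),

$$
\mathbb E\sum_{t\le t^*}\omega_tR_t\le CL'. \tag{A.4}
$$

By (A.3) and Lemmas 3.2 and 3.3, $\mathbb E_z[g_t^2e_t^4]\le K\omega_t\mathbb E_z[w_t^2+w_t^3X_t^2]\le C\omega_tR_t$. Since $|g_t|\le1$,

$$
\mathbb E\sum_{t\le t^*}\chi_t^4\le\mathbb E\sum_{t\le t^*}g_t^2e_t^4\le CL^{3/2}. \tag{A.5}
$$

In particular, $\mathbb E\max_{t\le t^*}|\chi_t|=o(\sqrt L)$.

For a lower bound, (A.3) gives $\chi_t^2\ge\omega_tY_t$, where now $Y_t=\min(1,w_tX_t^2)w_t\varepsilon_t^2$. We have

$$
Y_t^{-1/8}\le(w_t^{-1/8}+w_t^{-1/4}|X_t|^{-1/4})|\varepsilon_t|^{-1/4},
$$

so $\mathbb E_zY_t^{-1/8}\le CR_t$. Jensen's inequality and (A.4) give

$$
(V_{t^*}/\Omega_{t^*})^{-1/8}\le\Omega_{t^*}^{-1}\sum_{t\le t^*}\omega_tY_t^{-1/8}=O_p(1).
$$

Hence $V_{t^*}/L\xrightarrow{p}\infty$.

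*Step 4: normality.* We use the martingale functional central limit theorem (Helland, 1982, Theorem 3.2). Suppose a martingale difference array is summed up to stopping times $\tau(s)$, nondecreasing and right-continuous in $s$. If, for each $s>0$, the sum of squares tends to $s$ in probability and the expected largest absolute term tends to zero, then the sums converge weakly to Brownian motion.

Take $\tau(s)=\min\{t:V_t>sL\}\wedge t^*$. Step 3 verifies both conditions, so

$$
W_n(s)=L^{-1/2}\sum_{t\le\tau(s)}\chi_t\Rightarrow W(s).
$$

The terms squared in $\hat V_t$ differ from $\chi_s$ by $g_sx_s(\tilde\rho_n-\rho_n)$. Theorem 3.5 therefore gives

$$
\max_t|\hat V_t^{1/2}-V_t^{1/2}|\le|\tilde\rho_n-\rho_n|\,\hat J_n^{1/2}=O_p(1).
$$

It follows that $\mathbb P(\hat\tau\le t^*)\to1$, and that $V_{\hat\tau-1}/L$ and $V_{\hat\tau}/L$ both tend to one in probability. Almost surely all $\chi_t$ are nonzero, so on $\{\hat\tau\le t^*\}$ we have $\hat\tau=\tau(V_{\hat\tau-1}/L)$. The statistic then equals $W_n(V_{\hat\tau-1}/L)$, which converges to $N(0,1)$.

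This step remains valid after conditioning on any $z$-measurable events with probabilities bounded away from zero. Such conditioning preserves the martingale property, convergence in probability, and convergence in $L^1$. Apply this, along subsequences, to the events on which the conditional distribution function at $x$ exceeds $\Phi(x)+\delta$, and to those on which it is below $\Phi(x)-\delta$. Their probabilities must tend to zero, which proves the conditional statement.

*Step 5: length.* By Cauchy–Schwarz,

$$
V_{\hat\tau}^2\le\sum_{t\le\hat\tau}g_t^2\;\sum_{t\le\hat\tau}g_t^2e_t^4 .
$$

With (A.5), this gives $\sqrt L=O_p(\sum_{t\le\hat\tau}g_t^2)$. Since $g_tx_t\ge\sqrt H\,g_t^2$ and $H\ge J_n/\lambda_n^2$, we obtain $\check s_n=O_p(H^{-1/2})=O_p(\lambda_nJ_n^{-1/2})$. ∎

### A.5 Proof of Theorem 5.1

For $\phi<1$, put $\varsigma^2=\alpha^2/(1-\phi^2)$. Then $\operatorname{Cov}(z_s,z_t)=\varsigma^2(\phi^{|t-s|}-\phi^{s+t})$, and

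$$
\operatorname{Var}(z_s-z_t)\le\min\Big\{2\varsigma^2,\frac{2\alpha^2|t-s|}{1+\phi}\Big\}. \tag{A.6}
$$

The second bound also holds for $\phi=1$. Gaussian union bounds give, for any $\Delta\ge1$,

$$
\max_t|z_t|=O_p(\varsigma\sqrt{\log n}),\qquad \max_{|t-s|\le\Delta}|z_t-z_s|=O_p(\sqrt{\Delta\log n}). \tag{A.7}
$$

*Part (a).* Geometric summation gives $J_n^0\sim nk_n/(2c)$ below unity and $J_n^0\sim k_n^2\rho_n^{2n}/(4c^2)$ above unity. Draw $(s,t)$ and $(s',t')$ independently with probabilities $\rho^{2(t-1-s)}/J_n^0$. In both cases, each of $s$, $t$ and $t-s$ has all point probabilities $O(1/k_n)$.

Put $\Delta=\log^2r_n$, so that $\varsigma^2\phi^\Delta\to0$. Except with probability $O(\Delta/k_n)$, the five dates $0,s,t,s',t'$ are more than $\Delta$ apart. Uniformly over such dates,

$$
\mathbb Ee^{z_s-z_t}\sim\ell_n^2,\qquad \mathbb Ee^{z_s-z_t+z_{s'}-z_{t'}}\sim\ell_n^4 .
$$

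For all other dates, both expectations are at most $e^{8\varsigma^2}=\ell_n^{16}$, and $\ell_n^{16}\Delta/k_n\to0$. Hence the first two moments of $J_n/(\ell_n^2J_n^0)$ tend to one. This proves (a).

For the other parts, put $\gamma=-\log\rho^2$ and

$$
M_n=\max_{1\le s<t\le n}\{z_s-z_t-\gamma(t-s)\}.
$$

Since $J_n$ has at most $n^2$ terms,

$$
M_n+\gamma\le\log J_n\le M_n+\gamma+2\log n. \tag{A.8}
$$

*Part (d).* We have $\sqrt n\,\gamma\to-2c$ and $n^{-1/2}z_{\lfloor n\cdot\rfloor}\Rightarrow\alpha Z$ (Phillips, 1987). The claim follows from (A.8) and the continuous mapping theorem.

*Lower bound when $2a<b$.* We include part (b) by taking $a=0$. Put

$$
x_n=\frac{\alpha^2(1-2a)\log n}{2\gamma},\qquad h=\lceil x_n/\gamma\rceil .
$$

For $s=h,2h,\dots$ with $s+h\le n$,

$$
z_s-z_{s+h}=(1-\phi^h)z_s-\alpha\sum_{j=0}^{h-1}\phi^j\zeta_{s+h-j}.
$$

The first term is uniformly $O_p(h\sqrt{(1-\phi)\log n})=o_p(x_n)$. Since $h(1-\phi)\to0$, the second terms are $n^{1-2a+o(1)}$ independent centered normals with variance asymptotic to $\alpha^2h$. Their maximum is asymptotic in probability to $\alpha\{2h(1-2a)\log n\}^{1/2}\sim2x_n$. Subtracting $\gamma h\sim x_n$ gives $M_n\ge x_n\{1-o_p(1)\}$.

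*Part (b).* The preceding bound, (A.8) and Lemma 3.4 give the lower bound. For $0<q<\min(1,2\gamma/\alpha^2)$, subadditivity and (A.6) give

$$
\mathbb EJ_n^q\le e^{q\gamma}\,n\sum_{h\ge1}\exp\Big\{h\Big(\frac{q^2\alpha^2}{1+\phi}-q\gamma\Big)\Big\}=O(n).
$$

Thus $J_n=O_p(n^{1/q})$ for every such $q$, which is the upper bound.

*Part (c), upper bound when $2a<b$.* Round all dates down to multiples of $\Delta=\lceil n^{2a}\rceil$. By (A.7), this changes the terms of $M_n$ by $o_p(x_n)$ uniformly. Let $x=(1+\delta)x_n$. For a pair at lag $h\ge1$, (A.6) gives

$$
\mathbb P(z_s-z_{s+h}-\gamma h>x)\le\exp\Big\{-\frac{(1+\phi)(x+\gamma h)^2}{4\alpha^2h}\Big\}.
$$

As $(x+\gamma h)^2\ge4x\gamma h$, this is at most $n^{-(1+\delta)(1-2a)+o(1)}$. There are $n^{1-2a+o(1)}$ grid pairs with $h\le\Delta\log^2n$. For longer lags, the bound is at most $\exp\{-\gamma^2h/(4\alpha^2)\}=o(n^{-2})$. A union bound gives $M_n\le x_n\{1+o_p(1)\}$. Since $\gamma\sim2c/n^a$, the first formula follows.

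*Part (c), $2a\ge b$ and $b<1$.* Put $g=\min(1,a+b/2)\in[b,1]$, so that $\kappa=1+g-2b>0$. Since $\varsigma^2\sim\alpha^2n^b/(2d)$, it suffices to show that $M_n\sim_p2\varsigma\sqrt{\kappa\log n}$.

For the upper bound, (A.7) shows that all terms with lag exceeding $n^g\log n$ are negative with probability tending to one. In the remaining terms, drop the discount and round the dates down to multiples of $\lceil n^b/\log n\rceil$. Rounding costs $O_p(\varsigma)$. There remain $n^{\kappa+o(1)}$ centered normals, each with variance at most $2\varsigma^2$. A union bound gives the claim.

For the lower bound, let

$$
\Delta=\lceil n^b(\log n)^{1/4}\rceil,\qquad N=\lceil n^{g-b}/\log n\rceil .
$$

The variables $G_i=z_{i\Delta}-\phi^\Delta z_{(i-1)\Delta}$ are i.i.d. centered normals with variance asymptotic to $\varsigma^2$. Since $\phi^\Delta\to0$, we have $\max_i|G_i-z_{i\Delta}|=o_p(\varsigma\sqrt{\log n})$.

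Divide these variables into $B=\lfloor n/(2N\Delta)\rfloor$ consecutive blocks of size $2N$. Then $B\to\infty$, and the discount across a block is $2\gamma N\Delta=o(\varsigma\sqrt{\log n})$. Fix $0<\kappa'<\kappa$. Put $x=\varsigma\sqrt{\kappa'\log n}$ and $p=\mathbb P(G_1>x)=n^{-\kappa'/2+o(1)}$.

With probability at least $(1-e^{-Np})^2$, a block has a value above $x$ in its first half and a value below $-x$ in its second half. The blocks are independent, $B\to\infty$, and

$$
BN^2p^2=n^{\kappa-\kappa'+o(1)}\to\infty .
$$

Some block therefore has this property with probability tending to one. Hence $M_n\ge2x\{1-o_p(1)\}$. Let $\kappa'\uparrow\kappa$.

*Part (c), explosive roots.* If $a+b/2<1$, then $M_n=|\gamma|(n-1)+O_p(n^{b/2}\sqrt{\log n})\sim_p2cn^{1-a}$. If $a+b/2\ge1$ and $b<1$, then $2a\ge b$ and $|\gamma|n=O(n^{b/2})$. The sign of $\gamma$ is then immaterial, and the preceding case applies. ∎

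### A.6 Proofs of Corollary 5.2 and Theorem 5.3

**Proof of Corollary 5.2.** Suppose $\phi_n\to1$. By Theorem 3.5, it suffices to show that $J_n/n^2\xrightarrow{p}\infty$. We may assume that $n(1-\phi_n)$ converges in $[0,\infty]$. If the limit is finite, apply Theorem 5.1(d) and the fact that $D>0$ almost surely.

If the limit is infinite, then $\operatorname{Var}z_t\sim\varsigma^2$ outside $o(n)$ dates. Also $0\le\operatorname{Corr}(z_s,z_t)\le\phi^{|t-s|}\to0$ outside $o(n^2)$ pairs. By Chebyshev's inequality, the fraction of dates $s\le n/2$ with $z_s>\varsigma$ tends to $1-\Phi(1)$ in probability. So does the fraction of dates $t>n/2$ with $z_t<-\varsigma$. The powers of $\rho_n$ in $J_n$ are bounded below, so $n^2e^{2\varsigma}=O_p(J_n)$. As $\varsigma\to\infty$, the claim follows.

Conversely, suppose $\phi_n\le\bar\phi<1$ along a subsequence. Then $\mathbb EJ_n(r)=O(n^2)$ uniformly in $|r-1|\le1/n$. Integrating (A.1) over $r$ and $z$ shows that the laws of $(y,z)$ under roots $1$ and $1+c/n$ are at total variation distance $O(|c|)$ for $|c|\le1$. For a small fixed $c\ne0$, this stays below $1/2$. No estimator can then be consistent at both values. ∎

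**Proof of Theorem 5.3.** Put $h_n=e^{-x\sqrt n}J_n(1)^{1/2}$. By Theorem 5.1(d),

$$
n^{-1/2}\log h_n\Rightarrow\alpha D/2-x,
$$

and the limit has no atom at zero. Thus the $z$-measurable events $E_n^+=\{h_n\ge n\}$ and $E_n^-=\{h_n\le1/n\}$ have limiting probabilities $\mathbb P(\alpha D>2x)$ and $1-\mathbb P(\alpha D>2x)$.

On $E_n^-$, Theorem 3.6 shows that the conditional rejection probabilities of any test under the null and the alternative differ by $O(1/n)$. Bounding power by one elsewhere proves the upper bound.

Now consider the test based on (4.1). By Theorem 4.1, its conditional null rejection probability tends to $\beta$. Hence so does its conditional power on $E_n^-$.

Since $n|\rho_n-1|\to0$, we have $J_n(\rho_n)/J_n(1)\to1$. Under the alternative, Theorem 4.1 therefore gives $\check s_n/|\rho_n-1|=O_p(\lambda_n/h_n)$. This tends to zero on $E_n^+$, because $\lambda_n=o(\sqrt n)$. As $(\check\rho_n-\rho_n)/\check s_n=O_p(1)$, the probability that $E_n^+$ occurs and the test accepts tends to zero. The power thus converges to $\beta+(1-\beta)\,\mathbb P(\alpha D>2x)$. ∎
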